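# Neural Operator Feedback for Multidimensional Wave Equations with Spatially-Varying State Delay: A Bracket Condition for Finite-Rank Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Hu, Zhang and Krstic designed neural operator feedback for a transport equation whose state delay varies in space, under a slope restriction on the delay. We treat the wave equation on a smooth bounded domain of any dimension, with a delayed velocity term whose continuous gain may be arbitrarily large. The slope restriction becomes a Poisson bracket condition, which holds on an open dense set of smooth positive delays and fails for constant ones. Under this condition, interior control stabilizes the plant at a given rate if and only if it so stabilizes the delay-free plant, and every bounded delay-free stabilizer needs only a finite-rank correction. On a $C^1$-compact family of such delays, one DeepONet produces the correction from finitely many delay samples and gives global exponential stability under full-state feedback. For analytic delays and gains vanishing on the boundary, the condition is also necessary for all bounded delay-free stabilizers on the whole domain, including nonlocal complex ones, to admit such a correction. Finally, we construct a smooth delay and gain in a planar domain that make exponential stabilization impossible, although the control region satisfies the geometric control condition.

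**Index Terms.** Wave equation, spatially-varying delay, DeepONet, finite-rank feedback, geometric control condition.

## I. Introduction

We study the delayed wave equation

$$
\partial_t^2w=\Delta w-a(x)\partial_tw+c(x)\,\partial_tw(x,t-\tau(x))+1_{\mathcal O}U,\qquad w|_{\partial\Omega}=0. \tag{1}
$$

Here $\Omega\subset\mathbb R^n$, $n\ge1$, is bounded, connected and open, with $C^\infty$ boundary. The control $U$ acts on a nonempty open set $\mathcal O\subset\Omega$. The coefficients $a\in L^\infty(\Omega)$ and $c\in C(\bar\Omega)$ are real, and the delay $\tau\in C^1(\bar\Omega)$ is positive. Neither the sign nor the size of $c$ is restricted. We call the plant with $c=0$ *delay-free*.

Our starting point is the work of Qi, Hu, Zhang and Krstic [1]. They consider a first-order partial integro-differential equation (PIDE) on $(0,1)$ with recirculation $c(s)x(1,t-\tau(s))$. They approximate the backstepping controller of [2] by a single DeepONet and state semiglobal practical stability. They assume that $\tau'(s)<1$ wherever $\tau(s)<s$, and their kernel contains the factor $1/(1-\tau')$.

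In [1], this assumption serves to invert $s\mapsto s-\tau(s)$. It can also be read as a phase mismatch. At frequency $\omega$, the transported wave has phase $\omega(t-s)$ and the recirculated signal has phase $\omega(t-\tau(s))$. Their interaction $\int c\,e^{i\omega(s-\tau(s))}ds$ tends to zero as $\omega\to\infty$ when $\tau'\ne1$. This suggests that variation of the delay can leave only finitely many modes to be compensated, even where no backstepping transformation is available.

Related designs are one-dimensional. They include neural approximations of backstepping gains [3], compensation of concurrent constant delays in the same PIDE [4], and robustness of parabolic predictors to spatial variation of an input delay [5]. For waves, Datko [6] showed that small delays can destroy stability. Nicaise and Pignotti [7] proved stability when undelayed damping dominates the delayed gain, and found destabilizing delays otherwise. Ammari, Nicaise and Pignotti [8] stabilized a sufficiently small interior delayed gain from the boundary. In [6]–[8] the delay is constant in space. We know of no published result for (1) that allows an arbitrary gain and uses the variation of the delay.

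We prove four theorems.

1. If $\tau$ is smooth and satisfies a bracket condition wherever $c\ne0$, then (1) is stabilizable at exactly the same rates as the delay-free plant. A finite-rank term compensates the delay (Theorem 1).
2. On a $C^1$-compact family of such delays, one DeepONet generates this term. The closed loop is globally exponentially stable and tolerates small sample errors and $C^1$-small delay errors (Theorem 2).
3. If $\mathcal O=\Omega$ and an analytic delay violates the condition at an interior point where $c\neq0$, then some bounded, possibly nonlocal and complex, delay-free stabilizer admits no finite-rank correction (Theorem 3).
4. For some smooth delay and gain, the geometric control condition of Bardos, Lebeau and Rauch [9] does not imply stabilizability (Theorem 4).

The main tool is a compensated compactness lemma, valid up to the boundary. It uses defect measures and their orthogonality principle [10], [11]. The condition has the form of Hörmander's [12], and the idea that noncommuting directions prevent oscillations from interacting appears in Joly, Métivier and Rauch [13]. The spectral splitting [14] and the Riccati continuity argument [15] are classical.

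Section II constructs the finite-rank controller. Section III approximates its gain, and Section IV proves closed-loop stability. Section V treats resonant delays and gives examples. Section VI concludes.

**Notation:** Function spaces are complex, and elements of $L^2(\mathcal O)$ are extended by zero. The space of bounded operators is denoted by $\mathcal L$. We write $\{f,g\}=H_fg$ for the Poisson bracket, where $H_f$ is the Hamiltonian field of $f$.

## II. Finite-Rank Control for Spatially-Varying State Delay Systems

As in [1], we store the history in a transport variable $u(x,r,t)=\partial_tw(x,t-(1-r)\tau(x))$, $r\in(0,1)$. Let $Z=H_0^1(\Omega)\times L^2(\Omega)$ carry the energy norm. For $z=(w,v)$, set

$$
A_0z=(v,\Delta w),\qquad Jv=(0,v),\qquad A=A_0-JaJ^*.
$$

The operator $A_0$ is skew-adjoint with compact resolvent. With $X=(z,u)\in\mathcal H=Z\times L^2(\Omega\times(0,1))$, the plant is $\dot X=\mathcal A_\tau X+\mathcal BU$, where

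$$
\mathcal A_\tau X=\big(Az+Jc\,u|_{r=0},\ \tau^{-1}\partial_ru\big),\qquad \mathcal BU=(JU,0). \tag{2}
$$

The domain is defined by $z\in D(A_0)$, $\partial_ru\in L^2$ and $u|_{r=1}=J^*z$.

For a feedback $F\in\mathcal L(\mathcal H,L^2(\mathcal O))$, define

$$
\Lambda_\lambda z=\big(z,\ e^{-\lambda\tau(1-r)}J^*z\big),\qquad V_\lambda\varphi=\tau\int_r^1e^{-\lambda\tau(\rho-r)}\varphi(\cdot,\rho)\,d\rho,
$$

$$
E_\tau(\lambda)=Jce^{-\lambda\tau}J^*,\qquad D(\lambda)=\lambda-A-E_\tau(\lambda)-JF\Lambda_\lambda. \tag{3}
$$

Integration in $r$ shows that $(\lambda-\mathcal A_\tau-\mathcal BF)X=(f,\varphi)$ is equivalent to

$$
X=\Lambda_\lambda z+(0,V_\lambda\varphi),\qquad D(\lambda)z=f+Jc\,(V_\lambda\varphi)|_{r=0}+JF(0,V_\lambda\varphi). \tag{4}
$$

Thus, on any right half-plane, the resolvent exists and is bounded exactly when $D(\lambda)^{-1}$ exists and is bounded.

If the $u$-component of the inner product is weighted by $\tau$, then $\mathcal A_\tau-C$ is dissipative for some $C$. By (4), it is maximal. Hence, locally uniformly in $\tau$,

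$$
\|e^{t\mathcal A_\tau}\|\le Ce^{Ct}. \tag{5}
$$

**Definition 1.** For $\alpha\ge0$, an *$\alpha$-stabilizer* is a bounded linear feedback whose closed-loop semigroup has growth bound less than $-\alpha$. For the delay-free plant, the state space is $Z$. *Stabilizable* means that a $0$-stabilizer exists.

We use two standard facts about Hilbert space semigroups.

* **(LQ)** For a bounded input operator, an $\alpha$-stabilizer exists if and only if every initial state admits a control with $e^{\alpha t}X,\ e^{\alpha t}U\in L^2(0,\infty)$. The feedback minimizing the sum of their squared norms is then an $\alpha$-stabilizer [16, Ch. 6].
* **(GP)** If the resolvent is bounded on $\operatorname{Re}\lambda\ge-\alpha$, the growth bound is less than $-\alpha$. The constant in $\|e^{t\mathcal A}\|\le Me^{-\alpha t}$ depends only on $\alpha$, the resolvent bound and an estimate of the form (5). This is the Gearhart–Prüss theorem in quantitative form [17].

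**Definition 2.** Let $\tau$ be smooth, and let $Y$ be either $\Omega$ or $\partial\Omega$ with its induced metric. On $T^*Y$, set

$$
p(x,\xi)=|\xi|^2-1,\qquad q(x,\xi)=|\xi+d(\tau|_Y)(x)|^2-1. \tag{6}
$$

A point $x\in Y$ is *resonant* if $p$, $q$ and all their iterated Poisson brackets have a common zero in $T_x^*Y$.

**Assumption 1 (bracket condition).** The delay $\tau\in C^\infty(\bar\Omega)$ is positive, and no point of $\bar\Omega$ where $c\ne0$ is resonant.

**Remark 1.** The brackets $H_p^jq$ are, up to constants, the derivatives of

$$
t\mapsto|\dot\gamma(t)+\nabla_Y\tau(\gamma(t))|^2-1 \tag{7}
$$

along unit-speed geodesics $\gamma$ of $Y$. It therefore suffices that these functions have no zero of infinite order. On a one-dimensional $Y$, resonance means that $\tau'\in\{0,\pm2\}$ and all higher derivatives vanish at the point. For a constant delay, every interior point is resonant. For the PIDE of [1], the corresponding symbols are $p=\xi+1$ and $q=\xi+\tau'$, whose difference is $1-\tau'$.

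**Proposition 1.** The delays with no resonant point in $\bar\Omega$ contain an open dense subset of the positive functions in $C^\infty(\bar\Omega)$.

The proof is in Appendix B.

Given $h_k\to0^+$, call $v_k\in H^2\cap H_0^1$ a *quasimode sequence* if $\|v_k\|+h_k^{-1}\|(h_k^2\Delta+1)v_k\|$ is bounded.

**Lemma 1.** Let $\tau$ satisfy Assumption 1, and let $\tau_k\to\tau$ in $C^1(\bar\Omega)$ be real. Let $\varphi\in C(\bar\Omega)$ vanish wherever $c$ does. Any two quasimode sequences with the same $h_k$ satisfy

$$
\int_\Omega\varphi\,e^{-i\tau_k/h_k}\,v_k\overline{v_k'}\,dx\longrightarrow0. \tag{8}
$$

The proof is in Appendix A.

**Lemma 2.** Let $\tau,\tau_k$ be as in Lemma 1. Let $\lambda_k=\sigma_k+i\omega_k$, with $\sigma_k$ bounded and $|\omega_k|\to\infty$. Suppose that $N_k$ and $R_k=(\lambda_k-A_0-N_k)^{-1}$ are bounded sequences in $\mathcal L(Z)$. Then $\|R_kE_{\tau_k}(\lambda_k)R_k\|\to0$.

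*Proof.* Let $\Pi_k$ be the spectral projector of $-iA_0$ on $[\omega_k-L,\omega_k+L]$. Both $(i\omega_k-A_0)R_k$ and $R_k(i\omega_k-A_0)$ are uniformly bounded, so

$$
\|(I-\Pi_k)R_k\|+\|R_k(I-\Pi_k)\|\le C/L.
$$

It suffices to show that $\|\Pi_kE_{\tau_k}(\lambda_k)\Pi_k\|\to0$ for each fixed $L$. We may assume that $\sigma_k\to\sigma$ and that $\omega_k$ has one sign.

If $z_k$ is a unit vector in the range of $\Pi_k$, then $J^*z_k$ is a combination of Dirichlet eigenfunctions whose frequencies are within $L$ of $|\omega_k|$. It is therefore a quasimode sequence for $h_k=1/|\omega_k|$. Apply Lemma 1 with $\varphi=ce^{-\sigma\tau}$, taking complex conjugates if $\omega_k<0$. ∎

Fix an orthonormal basis $e_1,e_2,\dots$ of $L^2(\mathcal O)$.

**Theorem 1 (finite-rank delay compensation).** Let Assumption 1 hold and let $\alpha\ge0$.

(i) The plant (1) has an $\alpha$-stabilizer if and only if the delay-free plant has one.

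(ii) If $G\in\mathcal L(Z,L^2(\mathcal O))$ is an $\alpha$-stabilizer of the delay-free plant, there are $m\in\mathbb N$ and $K\in\mathcal L(\mathcal H,\mathbb C^m)$ such that

$$
U=Gz+\sum_{j=1}^m(KX)_j\,e_j \tag{9}
$$

is an $\alpha$-stabilizer of (1).

*Proof.* Let $(c',c'')$ be $(0,c)$ or $(c,0)$. Let $F$ be an $\alpha$-stabilizer on $\mathcal H$ for the gain $c'$. We show that a finite-rank addition to $F$ gives one for $c''$. Write $D',D''$ for the corresponding operators (3), and $\mathcal A''$ for the generator with gain $c''$ and feedback $F$.

*Step 1: finitely many modes remain.* For some $\alpha_1>\alpha$, the operator $R=(D')^{-1}$ is compact, analytic and bounded on $\operatorname{Re}\lambda>-\alpha_1$. We have $D''=D'-E$ with $E=\pm E_\tau$. By Lemma 2, $\|RER\|\to0$ as $|\operatorname{Im}\lambda|\to\infty$, uniformly when $\operatorname{Re}\lambda$ is bounded. Hence

$$
(D'')^{-1}=\big(I-(RE)^2\big)^{-1}(R+RER)
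$$

exists and is bounded at these high frequencies. It is also bounded for large $\operatorname{Re}\lambda$, by (5).

The analytic Fredholm theorem and (4) now show that the spectrum of $\mathcal A''$ in $\operatorname{Re}\lambda\ge-\alpha$ consists of finitely many poles with finite-rank principal parts. Let $\Pi$ be their total Riesz projector. By (GP), the growth bound on $\ker\Pi$ is less than $-\alpha$.

*Step 2: these modes are controllable.* Otherwise, the finite-dimensional Hautus test gives $\lambda$ and a nonzero $y=(y_1,y_2,y_3)\in\mathcal H$ orthogonal to the ranges of $\mathcal B$ and $\lambda-\mathcal A''$. Then $y_2=0$ on $\mathcal O$. Moreover, $y$ is orthogonal to the range of $\lambda-\mathcal A_\tau$, taken with gain $c''$.

Testing with $X=\Lambda_\lambda(w,\lambda w)$, $w\in C_c^\infty(\Omega)$, gives

$$
(-\Delta+\lambda^2+\lambda a-\lambda c''e^{-\lambda\tau})\,\bar y_2=0.
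$$

Unique continuation for bounded potentials [18, §17.2] yields $y_2=0$. The first and third components of $(\lambda-\mathcal A_\tau)X$ can be prescribed arbitrarily, so $y=0$. This is a contradiction.

*Step 3: pole placement.* Since $\Pi$ has finite rank, finitely many vectors $\Pi\mathcal Be_j$ span the range of $\Pi\mathcal B$. Place the poles on $\operatorname{ran}\Pi$ to the left of $-\alpha$ by a feedback $K_0\Pi$ through these inputs. The closed loop is triangular on $\operatorname{ran}\Pi\oplus\ker\Pi$, so its growth bound is less than $-\alpha$.

For (ii), take $c'=0$ and $FX=Gz$. This is an $\alpha$-stabilizer on $\mathcal H$, because $u$ only stores a finite history of $\partial_tw$. For the remaining implication in (i), take $c''=0$ and apply (LQ) on $Z$. ∎

**Remark 2.** The geometric control condition (GCC) requires every generalized ray of some fixed length to meet a relatively open subset of $\bar\Omega$ whose intersection with $\Omega$ is $\mathcal O$. For $a=0$, it implies exact controllability of the delay-free plant [9], [19], and hence stabilizability at every rate [20]. Under Assumption 1, the same rates are therefore attainable for (1), whatever the size of $c$. If the delay-free plant is already exponentially stable, one may take $G=0$ and $\alpha=0$. Finitely many actuators in an arbitrarily small open set then suffice.

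## III. Approximation of the Gain Operator with DeepONet

Fix an $\alpha$-stabilizer $G$ of the delay-free plant. Fix also a set $\mathcal D$ of delays satisfying Assumption 1 that is compact in $C^1(\bar\Omega)$. Let $\mathcal A_\tau^G$ be the generator under $U=Gz$, and let $\mathcal B_m\mathbf U=\mathcal B\sum_{j\le m}U_je_j$.

**Lemma 3 (robustness).** Let $\tau$ satisfy Assumption 1, and let $\mathcal A_\tau^G+\mathcal B_mK$ have growth bound less than $-\alpha$. There are $\epsilon,M>0$ such that

$$
\big\|e^{t(\mathcal A^G_{\tilde\tau}+\mathcal B_m\tilde K)}\big\|\le Me^{-\alpha t}\quad\text{whenever}\quad\|\tilde\tau-\tau\|_{C^1}+\|\tilde K-K\|\le\epsilon. \tag{10}
$$

*Proof.* We claim that $\lambda-\mathcal A^G_{\tilde\tau}-\mathcal B_m\tilde K$ is bounded below, uniformly for $\operatorname{Re}\lambda\ge-\alpha$ and $(\tilde\tau,\tilde K)$ near $(\tau,K)$. Otherwise there are $\tau_k\to\tau$, $K_k\to K$, $\operatorname{Re}\lambda_k\ge-\alpha$ and unit vectors $X_k=(z_k,u_k)$ with

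$$
(\lambda_k-\mathcal A^G_{\tau_k}-\mathcal B_mK_k)X_k\to0.
$$

By (5), $\operatorname{Re}\lambda_k$ is bounded. Along a subsequence, $\sum_j(K_kX_k)_je_j$ converges to some $b$. Put $R_k=(\lambda_k-A-JG)^{-1}$ and $E_k=E_{\tau_k}(\lambda_k)$. By (4),

$$
u_k=e^{-\lambda_k\tau_k(1-r)}J^*z_k+o(1),\qquad z_k=R_k(E_kz_k+Jb)+o(1). \tag{11}
$$

Suppose that $|\lambda_k|\to\infty$. The operators $R_k$ are uniformly bounded and tend to zero on $D(A_0)$, so $R_kJb\to0$. Using (11) twice gives $z_k=R_kE_kR_kE_kz_k+o(1)$. Lemma 2 yields $X_k\to0$, a contradiction.

Suppose instead that $\lambda_k\to\lambda$. Compactness of the resolvent and (11) give a subsequence of $X_k$ converging in norm. Its limit is an eigenvector of $\mathcal A^G_\tau+\mathcal B_mK$ with $\operatorname{Re}\lambda\ge-\alpha$, again a contradiction.

The claim follows. The half-plane thus contains no boundary point of the spectrum. It is connected and meets the resolvent set, so it lies in that set. Now apply (GP). ∎

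**Lemma 4 (continuity of the gain operator).** There are $m$ and a continuous map $\mathcal K:\mathcal D\to\mathcal L(\mathcal H,\mathbb C^m)$ such that $\mathcal A_\tau^G+\mathcal B_m\mathcal K(\tau)$ has growth bound less than $-\alpha$ for all $\tau\in\mathcal D$.

*Proof.* The law $G$ is also an $\alpha'$-stabilizer for some $\alpha'>\alpha$. Apply Theorem 1 and Lemma 3 at rate $\alpha'$, and take a finite cover of $\mathcal D$. This gives common $m$ and $C_1$ such that the optimal cost for the pair $(\mathcal A^G_\tau+\alpha,\mathcal B_m)$ satisfies

$$
\langle P_\tau X_0,X_0\rangle:=\min_{\mathbf U}\int_0^\infty\big(\|X\|^2+|\mathbf U|^2\big)\,dt\le C_1\|X_0\|^2.
$$

By (LQ), $\mathcal K(\tau)=-\mathcal B_m^*P_\tau$ has the required growth bound. Since $\mathcal B_m$ has finite rank, it remains to show that $P_\tau$ is strongly continuous in $\tau$.

For the same pair on the horizon $[0,T]$, write the trajectory as $\Phi_\tau X_0+\Psi_\tau\mathbf U\in L^2(0,T;\mathcal H)$. The optimal cost operator is

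$$
P_{\tau,T}=\Phi_\tau^*(I+\Psi_\tau\Psi_\tau^*)^{-1}\Phi_\tau.
$$

For large real $\lambda$, formula (4) shows that the resolvent is norm-continuous in $\tau$. By the Trotter–Kato theorem, the semigroups and their adjoints are strongly continuous in $\tau$, uniformly on $[0,T]$. Hence $P_{\tau,T}$ is strongly continuous.

The optimal finite-horizon trajectory satisfies $\|X(t)\|^2\le C_1\|X_0\|^2/T$ at some $t\le T$. Switching at that time to the infinite-horizon optimum shows that

$$
0\le P_\tau-P_{\tau,T}\le C_1^2/T.
$$

Thus $P_{\tau,T}\to P_\tau$ in norm, uniformly on $\mathcal D$. ∎

A DeepONet [21] for $\mathcal K$ has the form

$$
\hat{\mathcal K}(\boldsymbol\tau)=\sum_{i=1}^l g_i(\boldsymbol\tau)f_i,\qquad\boldsymbol\tau=(\tau(x_1),\dots,\tau(x_N)). \tag{12}
$$

The branch functions $g_i$ are finite neural networks with activation $\tanh$. The trunk elements $f_i$ belong to any prescribed dense subspace of $\mathcal L(\mathcal H,\mathbb C^m)\simeq\mathcal H^m$.

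**Lemma 5.** For every $\epsilon>0$, some DeepONet (12) satisfies $\sup_{\tau\in\mathcal D}\|\hat{\mathcal K}(\boldsymbol\tau)-\mathcal K(\tau)\|<\epsilon$.

*Proof.* The compact set $\mathcal K(\mathcal D)$ lies within $\epsilon/2$ of the span of finitely many independent $f_i$. The coefficients of its orthogonal projection onto this span are continuous on $\mathcal D$. On this compact set, the $C^1$ and uniform topologies coincide. By Chen and Chen [22], every continuous functional on a compact subset of $C(\bar\Omega)$ is a uniform limit of networks in finitely many point values. Apply this to the real and imaginary parts of each coefficient. ∎

## IV. Global Stability under DeepONet

The implemented control is

$$
U=Gz+\sum_{j=1}^m\big(\hat{\mathcal K}(\boldsymbol\tau)X\big)_j\,e_j. \tag{13}
$$

The first term does not depend on the delay. The second uses finitely many delay samples, linear measurements of $X$, and actuators.

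**Theorem 2 (global exponential stability under DeepONet feedback).** Let $G$ be an $\alpha$-stabilizer of the delay-free plant, and let $\mathcal D$ be a $C^1$-compact set of delays satisfying Assumption 1. There are $\epsilon^*,M>0$ with the following property.

For every DeepONet approximating $\mathcal K$ on $\mathcal D$ with uniform error less than $\epsilon^*$, there is $\delta>0$ such that

$$
\|X(t)\|\le Me^{-\alpha t}\|X(0)\|,\qquad t\ge0,\quad X(0)\in\mathcal H, \tag{14}
$$

holds under (13) whenever, for some $\tau\in\mathcal D$,

* the true delay $\tilde\tau\in C^1(\bar\Omega)$ satisfies $\|\tilde\tau-\tau\|_{C^1}\le\delta$, and
* the network input is within $\delta$ of the samples of $\tau$.

Such DeepONets exist.

*Proof.* The graph of $\mathcal K$ is compact by Lemma 4. Cover it by finitely many neighborhoods from Lemma 3. There are then $\epsilon^*$ and $M$ such that the estimate in (10) holds at every $(\tilde\tau,\tilde K)$ within $3\epsilon^*$ of the graph.

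Given the DeepONet, choose $\delta\le\epsilon^*$ so that an input error of size $\delta$ changes its output by at most $\epsilon^*$. This is possible because the branch networks are Lipschitz. The true delay and the implemented gain are then within $3\epsilon^*$ of the graph, which gives (14). Existence follows from Lemma 5. ∎

The network approximates a gain, so its error multiplies the state. Consequently, (14) has no residual term and no restriction on the initial state.

## V. Resonant Delays and Explicit Examples

For the negative results, we allow any $\Gamma\in\mathcal L(L^2(\Omega))$ in place of $a$, and any bounded input operator $B$ in place of $1_{\mathcal O}$. On $H^2\cap H_0^1$, define

$$
T(\lambda)=\lambda-\lambda^{-1}\Delta+\Gamma-ce^{-\lambda\tau}. \tag{15}
$$

**Lemma 6.** Suppose that $\lambda_k\ne0$, $\operatorname{Re}\lambda_k\ge0$, and unit vectors $y_k\in H^2\cap H_0^1$ satisfy $T(\lambda_k)^*y_k\to0$ and $B^*y_k\to0$. Then the plant is not stabilizable.

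*Proof.* Let $F$ be a stabilizer, and apply its closed-loop resolvent at $\lambda_k$ to $(Jy_k,0)$. The resulting states $X_k$ are bounded. Their velocities satisfy $T(\lambda_k)v_k=y_k+BFX_k$. Pairing with $y_k$ and passing to the limit gives $0=1$. ∎

By (LQ), some initial state then admits no control for which both state and input are square integrable. This rules out nonlinear and time-varying exponential stabilizers as well.

**Theorem 3 (necessity of the bracket condition).** Let $\mathcal O=\Omega$. Let the smooth positive delay $\tau$ be analytic near a resonant point $x_0\in\Omega$ with $c(x_0)\ne0$. There is a $0$-stabilizer $G$ of the delay-free plant such that (1), under $U=Gz+\sum_{j\le m}U_jb_j$, is not stabilizable through $U_1,\dots,U_m$ for any finite family $b_j\in L^2(\Omega)$.

Consequently, if $\tau$ is analytic in $\Omega$, $c|_{\partial\Omega}=0$ and $\mathcal O=\Omega$, then Assumption 1 holds if and only if every delay-free $0$-stabilizer admits a stabilizing finite-rank correction.

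The proof is in Appendix C. The operator $G$ constructed there is complex-linear and nonlocal.

A resonant delay can also defeat every controller on a region satisfying GCC. The construction uses Bragg coupling, familiar from distributed feedback lasers [23]. Four beams are arranged in a pinwheel, and the delay term lets each beam extinguish the preceding one.

**Theorem 4 (GCC is insufficient for general smooth delays).** There are a smooth bounded convex domain $\Omega\subset\mathbb R^2$, a region $\mathcal O$ satisfying GCC, a gain $c\in C_c^\infty(\Omega)$ and a positive delay $\tau\in C^\infty(\bar\Omega)$ such that (1), with $a=0$, is not stabilizable.

*Proof.* Let $\mathsf R(x_1,x_2)=(-x_2,x_1)$. Obtain an $\mathsf R$-invariant domain $\Omega$ by smoothly rounding the square $(-3,3)^2$ within distance $1/2$ of its corners. Let $\Sigma$ be the union of $[-3,1]\times\{-1\}$ and its three rotations. Each segment starts on a wall and ends in the interior of the next segment. Let $\mathcal O$ be the set of points of $\Omega$ at distance greater than $3d$ from $\Sigma$, where $d<1/20$.

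For small $d$, this region satisfies GCC. Otherwise, letting $d\to0$ gives a billiard path of length $9$ contained in $\Sigma$. Such a path follows one segment and leaves $\Sigma$ at its inner end after length at most $8$, a contradiction.

Choose $\beta\in C_c^\infty(-2d,2d)$ equal to $1$ on $[-d,d]$. Choose a smooth $\theta$ equal to $1$ on $(-\infty,-d]$ and to $0$ on $[d,\infty)$. For $\omega\in2\pi\mathbb N$, set

$$
y^0=\beta(x_2+1)\big[\theta(x_1-1)e^{i\omega x_1}-\theta(x_1+2)e^{-i\omega x_1}\big],\qquad y=\sum_{j=0}^3y^0\circ\mathsf R^{-j}.
$$

The function $y$ vanishes on $\partial\Omega$ and on $\mathcal O$. Its norm is bounded above and below, independently of $\omega$.

Near the two cutoff points, prescribe the following coefficients.

| Near | $\tau(x)$ | $c(x)$ |
|---|---|---|
| $(-2,-1)$ | $5+2x_1$ | $-2\theta'(x_1+2)\,\beta((x_2+1)/2)$ |
| $(1,-1)$ | $3+x_2-x_1$ | $-2\theta'(x_1-1)\,\beta(x_2+1)$ |

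Extend them by rotation. Put $c=0$ elsewhere, and extend $\tau$ smoothly and positively.

We have $T(i\omega)=T_0-ce^{-i\omega\tau}$, where $T_0=i\omega^{-1}(\Delta+\omega^2)$. For a fixed smooth amplitude $g$,

$$
T_0(ge^{i\omega\xi\cdot x})=\big[i\omega(1-|\xi|^2)g-2\xi\cdot\nabla g+O(\omega^{-1})\big]e^{i\omega\xi\cdot x}. \tag{16}
$$

In particular,

$$
T_0y^0=-2\beta(x_2+1)\big[\theta'(x_1-1)e^{i\omega x_1}+\theta'(x_1+2)e^{-i\omega x_1}\big]+O(\omega^{-1}). \tag{17}
$$

Near $(-2,-1)$, we have $e^{-i\omega\tau}=e^{-2i\omega x_1}$. Thus $ce^{-i\omega\tau}y$ equals the second term of (17), plus a wave with $\xi=(-3,0)$.

Near $(1,-1)$, the crossing beam is $\beta(1-x_1)e^{i\omega x_2}$, and $e^{-i\omega\tau}=e^{i\omega(x_1-x_2)}$. Thus $ce^{-i\omega\tau}y$ equals the first term of (17), plus a wave with $\xi=(2,-1)$.

By symmetry, $T(i\omega)y$ is $O(\omega^{-1})$ plus eight waves $ge^{i\omega\xi\cdot x}$ with $|\xi|^2\in\{5,9\}$. Their amplitudes are compactly supported in $\Omega$ and vanish on $\mathcal O$. For each one, subtract

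$$
\frac{g\,e^{i\omega\xi\cdot x}}{i\omega(1-|\xi|^2)}
$$

from $y$. By (16), the corrected function $\tilde y$ satisfies $T(i\omega)\tilde y=O(\omega^{-1})$, and it still vanishes on $\mathcal O$. Since $T(i\omega)^*\overline{\tilde y}=\overline{T(i\omega)\tilde y}$, Lemma 6 applies. ∎

The last two statements show how variation of the delay can help.

**Example 1.** Let $a>0$, $c$ and $\tau=\tau_0$ be constants with $|c|\ge a+2\pi/\tau_0$. Then no finite family of actuators stabilizes (1).

To see this, take Dirichlet eigenfunctions $y_k$ with frequencies $\mu_k\to\infty$ and $e^{-i\mu_k\tau_0}\to e^{-i\vartheta}$. The equation

$$
(2\zeta+a)e^{\zeta\tau_0}=ce^{-i\vartheta}
$$

has a root with $\operatorname{Re}\zeta\ge0$. Indeed, for each $\operatorname{Re}\zeta\ge0$, the arguments match at a continuously varying value of $\operatorname{Im}\zeta\in[-\pi/\tau_0,\pi/\tau_0]$. Along this curve, the modulus on the left starts at most at $a+2\pi/\tau_0$ and tends to infinity. Lemma 6 applies with $\lambda_k=i\mu_k+\zeta$, because $y_k\rightharpoonup0$.

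Now let $\Omega$ be a disk, and take $\tau=\tau_0+\varepsilon|x-x_0|^2$ with $\varepsilon>0$ and $x_0$ different from the center. In the interior, (7) has second derivative $8\varepsilon^2$. On the boundary, $\tau'$ is analytic and nonconstant. Assumption 1 therefore holds. For every $\varepsilon>0$, finitely many actuators in any nonempty open set stabilize this plant.

**Proposition 2 (steep delays need no control).** Let $a>0$ and $c$ be constants, and let $\tau=\tau_0+\ell\cdot x>0$ on $\bar\Omega$, with $\ell\ne0$. Let $\mu_1^2$ be the first Dirichlet eigenvalue, and put $\kappa=\min\{a,\mu_1\}$. If $\kappa|\ell|\ge3|c|$, then (1) with $U=0$ is exponentially stable.

*Proof.* Let $\operatorname{Re}\lambda\ge0$, $\lambda\ne0$, and let $v\in H^2\cap H_0^1$ have unit norm. Put $\mu=\|\nabla v\|\ge\mu_1$, $s=\mu/|\lambda|$ and $N=\lambda+\mu^2/\lambda+a$. Then

$$
|N|^2\ge a^2+\mu^2(s-s^{-1})^2\ge\kappa^2(s^2-1+s^{-2})\ge\tfrac34\kappa^2s^2.
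$$

Integration by parts in the direction $\ell$ gives

$$
\Big|c\int e^{-\lambda\tau}|v|^2\Big|\le\frac{2|c|s}{|\ell|}\le\tfrac23\kappa s\le\tfrac45|N|.
$$

Hence $|\langle T(\lambda)v,v\rangle|\ge a/5$. Thus $D(\lambda)$, which is Fredholm of index zero, is invertible. Moreover, $J^*D^{-1}J=T^{-1}$ is uniformly bounded. The operator $D(0)$ is injective by inspection, so it too is invertible.

With $R=(\lambda-A)^{-1}$ and $E=E_\tau$, the identity $D^{-1}=R+RER+RED^{-1}ER$ bounds $D^{-1}$ on the closed right half-plane. Apply (GP). ∎

## VI. Conclusion

The slope restriction in [1] has a counterpart for waves in every dimension. Under the bracket condition, which is generic among smooth delays, a delayed velocity term of any size is compensated by finite-rank feedback whenever the delay-free plant is stabilizable. One DeepONet supplies this feedback on a compact family of such delays. The condition is necessary in the analytic setting of Theorem 3, and without it even GCC can fail to give stabilizability.

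The results use full-state feedback and give no bound on the number of actuators or the network size. Such bounds, output feedback, and a converse at resonant boundary points are left open.

## Appendix A: Proof of Lemma 1

Write $h=h_k$, $P=-h^2\Delta-1$ and $\tilde v_k=e^{-i\tau_k/h}v_k$. Integration by parts shows that $h\nabla v_k$ and $h\nabla v_k'$ are bounded in $L^2$. Hence so is $h\nabla\tilde v_k$. We pass to subsequences freely and assume that $\tilde v_k\overline{v_k'}\,dx$ converges weakly to a measure $\nu$ on $\bar\Omega$. It suffices to prove that $\nu$ vanishes on $\{c\ne0\}$.

We use the following standard facts [11], [24, Ch. 5]. Along a subsequence, a bounded sequence has a semiclassical measure, defined by $\langle\operatorname{Op}_h(b)v_k,v_k\rangle\to\int b\,d\mu$ for compactly supported smooth symbols. A pair of sequences has a positive semidefinite matrix of such measures. If their $h$-gradients are bounded, the off-diagonal entry projects to the weak limit of their product. Also, $\limsup\|\operatorname{Op}_h(b)\|\le C\sup|b|$. The same facts hold for tangential operators with the normal coordinate as a parameter.

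*Step 1: brackets.* Say that a positive measure $\mu$ on $T^*Y$ *follows* $p$ if $p=0$ almost everywhere and

$$
\mu\big(\{f=0\}\cap\{H_pf\ne0\}\big)=0\quad\text{for every real smooth }f. \tag{A.1}
$$

Suppose that $\mu_1$ follows $q$ and $\mu_2$ follows $p$. Let $\sigma=\min(\mu_1,\mu_2)$. Then $p=q=0$ holds $\sigma$-almost everywhere. By (A.1), if $f=0$ holds $\sigma$-almost everywhere, the same is true of $\{p,f\}$ and $\{q,f\}$. By induction, all iterated brackets vanish $\sigma$-almost everywhere.

Thus $\mu_1$ and $\mu_2$ are mutually singular over the nonresonant points. Any positive semidefinite matrix of measures with these diagonal entries has zero off-diagonal entry there.

*Step 2: the interior.* Let $\mu$ be the measure of a quasimode sequence. Since $Pv_k=O(h)$, we have $p\mu=0$. For $B=\operatorname{Op}_h(b)$, the identity

$$
\frac ih\langle[P,B]v_k,v_k\rangle=\frac ih\big(\langle Bv_k,Pv_k\rangle-\langle BPv_k,v_k\rangle\big) \tag{A.2}
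$$

gives $|\int\{p,b\}\,d\mu|\le C\sup|b|$. For a compactly supported smooth $\chi$, take

$$
b=\chi\,\delta\arctan(f/\delta). \tag{A.3}
$$

Then $\sup|b|=O(\delta)$, and $\{p,b\}=\chi\{p,f\}/(1+f^2/\delta^2)+O(\delta)$. Letting $\delta\to0$ yields

$$
\int_{\{f=0\}}\chi\{p,f\}\,d\mu=0
$$

for every $\chi$. Hence $\mu$ follows $p$.

The measure of $\tilde v_k$ is the image of that of $v_k$ under $S(x,\xi)=(x,\xi-d\tau(x))$. To check this, write the left-quantized kernel of $\operatorname{Op}_h(b)$ as $h^{-n}\check b(x,(x-x')/h)$, where $\check b$ decreases rapidly in its second variable. Conjugation by the delay phase multiplies this kernel by $e^{i(\tau_k(x)-\tau_k(x'))/h}$. Replacing $b$ by $b\circ S$ multiplies it by $e^{i\,d\tau(x)\cdot(x-x')/h}$.

The difference of these phases tends to zero uniformly when $(x-x')/h$ is bounded, because $\tau_k\to\tau$ in $C^1$. By Schur's test, the two operators differ by $o(1)$ in norm.

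The map $S$ is symplectic and $q=p\circ S^{-1}$. Therefore the measure of $\tilde v_k$ follows $q$. Step 1 gives $\nu=0$ on $\Omega\cap\{c\ne0\}$.

*Step 3: the boundary.* Use normal coordinates $(s,x')\in[0,s_0)\times\partial\Omega$, and multiply all functions by the square root of the volume density. Then

$$
P=-h^2\partial_s^2+P_s,\qquad P_s=h^2Q_s-1.
$$

Here $Q_s$ is a smooth family of symmetric second-order operators on $\partial\Omega$. The symbol $p_s$ of $P_s$ equals the boundary symbol $p$ of (6) at $s=0$.

Let $\mu'$ be the tangential measure of a quasimode sequence on $[0,s_0)\times T^*\partial\Omega$. Let $\mu_\partial$ be its restriction to $s=0$. We show that $\mu_\partial$ follows $p$. Below, $\psi\in C_c^\infty([0,s_0))$ is nonnegative, and $b\in C_c^\infty(T^*\partial\Omega)$.

The operator $B=\psi(s)\operatorname{Op}_h(b)$ preserves the Dirichlet condition, so (A.2) applies. We have

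$$
\frac ih[P,B]=\psi\,\frac ih[P_s,\operatorname{Op}_h(b)]-i(2\psi'h\partial_s+h\psi'')\operatorname{Op}_h(b).
$$

It follows that $|\int\psi\{p_s,b\}\,d\mu'|\le C_\psi\sup|b|$. Insert (A.3) and let $\delta\to0$. Then let $\psi$ decrease to $1_{\{0\}}$. This proves (A.1) for $\mu_\partial$.

It remains to show that $p\mu_\partial=0$. With inner products in $L^2(\partial\Omega)$, put

$$
\mathcal E_k(s)=\|h\partial_sv_k\|^2-\langle P_sv_k,v_k\rangle.
$$

Then

$$
\mathcal E_k'=-2\operatorname{Re}\langle Pv_k,\partial_sv_k\rangle-\langle(\partial_sP_s)v_k,v_k\rangle.
$$

Both $\mathcal E_k$ and $\mathcal E_k'$ are bounded in $L^1(0,s_0)$, so $\mathcal E_k$ is uniformly bounded. Pairing $Pv_k=O(h)$ with $\psi v_k$ gives

$$
\int\psi\big(\|h\partial_sv_k\|^2+\langle P_sv_k,v_k\rangle\big)\,ds\to0.
$$

Adding $\int\psi\mathcal E_k\,ds$, we obtain

$$
\limsup_k\int\psi\|h\partial_sv_k\|^2\,ds\le C\int\psi\,ds.
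$$

Now pair the equation with $\psi\operatorname{Op}_h(b)^*v_k$ and integrate by parts in $s$. The boundary term vanishes, and the last bound gives

$$
\Big|\int\psi\,b\,p_s\,d\mu'\Big|\le C\sup|b|\int\psi\,ds.
$$

Letting $\psi\downarrow1_{\{0\}}$ proves $p\mu_\partial=0$. When $n=1$, this says that $\mu_\partial=0$.

The conjugation argument of Step 2 applies in boundary charts, uniformly in $s$. Hence the boundary measure of $\tilde v_k$ follows the boundary symbol $q$. Apply Step 1 to the tangential matrix of measures of $(\tilde v_k,v_k')$, restricted to $s=0$. This gives $\nu=0$ on $\partial\Omega\cap\{c\ne0\}$ and proves (8). ∎

## Appendix B: Proof of Proposition 1

Consider the requirement that the $2n$ functions $H_p^jq$, $0\le j<2n$, have no common zero on the unit cosphere bundle over $\bar\Omega$ or over $\partial\Omega$. It excludes resonance, and it is open by compactness. We prove that it is dense.

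Extend $\tau$ smoothly to $\mathbb R^n$. Let $Y$ be $\mathbb R^n$ or, if $n\ge2$, $\partial\Omega$. Let $\mathcal P$ be the space of real polynomials of degree at most $2n$. Consider the map

$$
S^*Y\times\mathcal P\to\mathbb R^{2n}
$$

that assigns to $(x,\xi,\theta)$ the derivatives of orders $0,\dots,2n-1$ of (7) at $t=0$. Here the delay is $\tau+\theta$, and the geodesic has initial data $(x,\xi)$.

At a zero of this map, $\eta=\xi+\nabla_Y(\tau+\theta)(x)$ is a unit vector. Choose an affine function $\ell$ with $\ell(x)=0$, $d\ell(\xi)\ne0$ and $d\ell(\eta)\ne0$. The derivative of (7) with respect to $\theta$, in the direction $\ell^{j+1}$, is

$$
2(j+1)\,d\ell(\xi)^j\,d\ell(\eta)\,t^j+O(t^{j+1}).
$$

These variations form a triangular system with nonzero diagonal. The map is therefore a submersion at its zeros.

Since $\dim S^*Y\le2n-1$, its zero set has dimension less than $\dim\mathcal P$. The projection of this set to $\mathcal P$ has measure zero. Thus $\tau+\theta$ meets the requirement for almost every $\theta$, including arbitrarily small ones. ∎

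## Appendix C: Proof of Theorem 3

*Step 1: joint quasimodes.* Let $\mathfrak L$ be the Poisson Lie algebra generated by $p$ and $q$, and let $\rho_0$ be a common zero over $x_0$. By Nagano's theorem for analytic vector fields [25], a local analytic submanifold $\mathcal N$ through $\rho_0$ has tangent spaces $\{H_f(\rho):f\in\mathfrak L\}$.

For $f,f_i\in\mathfrak L$, every derivative $H_{f_1}\cdots H_{f_j}f$ belongs to $\mathfrak L$ and vanishes at $\rho_0$. By analyticity, every $f\in\mathfrak L$ vanishes on $\mathcal N$ near $\rho_0$. In particular all brackets vanish there, so $\mathcal N$ is isotropic.

Choose symplectic coordinates $(s',s'',\eta',\eta'')$ centered at $\rho_0$ in which $\mathcal N=\{s''=0,\ \eta'=0,\ \eta''=0\}$ [18, §21.2]. The function $p$ vanishes on $\mathcal N$, and $H_p$ is tangent to $\mathcal N$. Taylor's formula therefore gives

$$
p=\sum_j\alpha_j\eta_j'+\sum_{i,j}\alpha_{ij}\zeta_i\zeta_j,\qquad\zeta=(s'',\eta''), \tag{C.1}
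$$

with smooth coefficients. The symbol $q$ has the same form.

Let $n''$ be the dimension of $s''$, and let $\chi\not\equiv0$ be a smooth cutoff with small support. Consider

$$
\chi(s')\,h^{-n''/4}e^{-|s''|^2/(2h)}.
$$

Each operator $hD_{s_j'}$ maps this function to $O(h)$ in $L^2$. So does every product of two of the operators $s_i''$, $hD_{s_i''}$. Hence the localized quantizations of $p$ and $q$ both map it to $O(h)$.

A local symplectic change of coordinates has a unitary quantization that transforms symbols accordingly, up to $O(h)$ [24, Ch. 11]. Apply it, cut off microlocally near $\rho_0$, and normalize. We obtain unit vectors $\phi_h\in C_c^\infty(\Omega)$ such that $\phi_h$ and $\phi_h'=e^{i\tau/h}\phi_h$ are both quasimodes. They are supported in a ball where $c$ has one sign and is bounded away from zero. In particular,

$$
\int ce^{i\tau/h}\phi_h\overline{\phi_h'}\,dx=\int c|\phi_h|^2dx
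$$

is bounded away from zero.

*Step 2: a quasimode that gains energy.* By polarization and normalization, there are unit quasimodes $y_k$ at frequencies $\omega_k\to\infty$ such that

$$
ce^{i\omega_k\tau}|y_k|^2dx\rightharpoonup\nu,\qquad\nu(\bar\Omega)\ne0.
$$

Set $\Theta(t)=\operatorname{Re}\int e^{it\tau}d\nu$. Since $\tau>0$, the two conjugate terms in $\Theta$ have disjoint spectra. Hence $\Theta\not\equiv0$. For $0<2\varepsilon<\min\tau$, we also have

$$
\int_{\mathbb R}\Theta(t)\Big(\frac{\sin\varepsilon t}{t}\Big)^2dt=0.
$$

Thus $\Theta(t)>0$ for some $t$. Replace $\omega_k$ by $\omega_k+t$. The $y_k$ remain quasimodes.

With $T_0=i\omega_k^{-1}(\Delta+\omega_k^2)$, the vectors

$$
g_k=T_0y_k+ce^{i\omega_k\tau}y_k
$$

are bounded. Because $T_0$ is skew-adjoint, along a subsequence $\langle g_k,y_k\rangle\to\gamma$ with $\operatorname{Re}\gamma=\Theta(t)>0$.

Quasimodes converge weakly to zero. We may also assume that $g_k\rightharpoonup0$. Indeed, if $g_k\rightharpoonup g$, choose $f_k\in C_c^\infty(\Omega)$ with $f_k\to-g$ and $\omega_k^{-2}\Delta f_k\to0$ in $L^2$. Add $f_k/(i\omega_k)$ to $y_k$ and renormalize. This changes $y_k$ by $o(1)$ and $g_k$ by $-g+o(1)$, and it leaves $\gamma$ unchanged.

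*Step 3: the stabilizer.* Write $g_k=\gamma y_k+r_k$. Then $r_k\rightharpoonup0$ and $\langle r_k,y_k\rangle\to0$. Gram–Schmidt orthogonalization along a subsequence gives mutually orthogonal vectors $y_k',r_k'$ with

$$
\|y_k'\|=1,\qquad\|y_k-y_k'\|+\|r_k-r_k'\|\to0.
$$

The operator

$$
W=\sum_k\big(\langle\cdot,y_k'\rangle r_k'-\langle\cdot,r_k'\rangle y_k'\big)
$$

is bounded and skew-adjoint, and $Wy_k'=r_k'$. Set $\Gamma=(\gamma I+W)^*$ and $Gz=(a-\Gamma)v$.

The delay-free closed loop is $\partial_t^2w=\Delta w-\Gamma\partial_tw$, with $\Gamma+\Gamma^*=2(\operatorname{Re}\gamma)I$. It is exponentially stable, as the Lyapunov functional $\|z\|^2+\varepsilon\operatorname{Re}\langle w,v\rangle$ shows for small $\varepsilon>0$.

For the delayed plant, however,

$$
T(i\omega_k)^*y_k=\Gamma^*y_k-g_k\to0.
$$

Every finite-rank input operator satisfies $B^*y_k\to0$, since $y_k\rightharpoonup0$. Lemma 6 proves the first assertion. The equivalence follows from it and Theorem 1. ∎
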